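# Correlated Data Gathering With Arbitrary Entropies in the Plane: Lower Bounds and Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the minimum cost correlated data gathering tree problem of Cristescu, Beferull-Lozano, Vetterli and Wattenhofer with an arbitrary joint distribution of the data. There are $N$ nodes in the plane, and any two at distance $d$ can communicate at cost $d^\nu$ per bit. For $1\le\nu\le2$, the best approximation ratio attainable with polynomially many joint entropy queries is $N^{1/3}$, up to logarithmic factors. The lower bound is unconditional and holds on a rectangular grid whose nodes have equal entropies. The matching algorithm runs in polynomial time. For $\nu>2$ the exponent is strictly larger. If the entropy function is given by a circuit, no polynomial time algorithm has ratio $N^{1/4-\varepsilon}$ unless NP = RP. For trees chosen from the node positions alone, the best ratio is $N^{\min\{\nu/(\nu+2),\,1/2\}}$, up to logarithmic factors, for every $\nu\ge1$.

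**Index Terms**—Approximation algorithms, conditional coding, correlated data gathering, query complexity, submodular functions.

## I. INTRODUCTION

### A. Gathering Data With General Correlation

Suppose that sensors report their readings to a sink along a spanning tree. In the explicit communication model of [3], each node compresses its own reading given the readings it relays, and passes on the relayed packets unchanged. The tree therefore determines both how far each packet travels and how large it is.

The problem is posed in [3] for general conditional entropies. The algorithms there concern a two-rate simplification, in which a node sends $R$ bits without side information and $r$ bits with it. We ask how far a guarantee can be carried over to the general problem. We keep the geometry of the simulations in [3], where nodes lie in the plane and a link of length $d$ has weight $d^\nu$, with $\nu=2$ as the main case.

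### B. Related Work

In [3], the authors prove NP-hardness. For the two-rate model they give heuristics and a constant-factor scheme based on shallow light trees, in which readings are also passed from parents to children. We know of no published polynomial lower bound or approximation guarantee for the general problem in the plane.

In [9], each reading is conditioned on one other reading and traffic need not follow a tree. The authors give approximation algorithms for several communication models, and a logarithmic hardness result for local broadcast. The guarantees in [10] rely on conditional entropies that are not too small. We make neither restriction on the correlation.

In [5] and [8], relays may compress all their traffic jointly. The load of a link is then a concave function of the number of sources using it [5], or a submodular function of that set [8], and logarithmic ratios are attainable. Our lower bounds come from the rule that relays do not recode.

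We borrow several techniques. Hiding a low-rank set in a truncated matroid is the method of [6] and [14]. Using list decoding to turn query bounds into computational hardness is due to [4]. Our algorithm calls a prize-collecting Steiner tree routine [8], [13] and adapts the path elimination procedure of [2].

### C. Main Contributions

The table gives the exponent of $N$ in the best worst-case ratio, ignoring logarithmic factors.

| Access to the correlation | $1\le\nu\le2$ | $\nu>2$ |
|---|---|---|
| Polynomially many entropy queries | $\frac13$ | between $\frac{2\nu-2}{5\nu-4}$ and $\frac{\nu-1}{2\nu-1}$ |
| None | $\frac{\nu}{\nu+2}$ | $\frac12$ |

Thus querying the correlation leaves the exponent unchanged at $\nu=1$, and lowers it from $1/2$ to $1/3$ at $\nu=2$. For entropy functions given by circuits, we also strengthen NP-hardness to hardness of approximation within $N^{1/4-\varepsilon}$, under randomized reductions.

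The lower bounds with exponents $1/3$ and $1/4$ hold on rectangular grids with equal node entropies. The others use additional relay nodes with constant data, some of which share a position. All use specially constructed sources, whose correlation does not decay with distance.

### D. Outline of the Paper

Section II defines the problem and collects basic tools. Section III proves the query and hardness bounds, and Section IV gives the algorithm. Section V treats trees chosen without knowledge of the correlation. Section VI concludes.

## II. PROBLEM FORMULATION

Let $V$ be a set of $N$ nodes in the plane and let $S$ be the sink. Nodes may coincide with each other, but not with $S$. Every link $uv$ is available and has weight $w(u,v)=|u-v|^\nu$. The exponent $\nu\ge1$ is fixed, and implicit constants may depend on it.

Node $v$ observes a discrete random variable $X_v$. We write $f(A)=H(X_v:v\in A)$, a monotone submodular function. For a spanning tree $T$ rooted at $S$, let $T_v$ consist of $v$ and its descendants. The *depth* $d_T(v)$ is the weight of the path from $v$ to $S$. The goal is to minimize

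$$c_T=\sum_{v\in V}R_v\,d_T(v),\qquad R_v=f(T_v)-f(T_v\setminus\{v\}).\tag{1}$$

Equivalently, $c_T$ is the sum over links of weight times load, where the link above $v$ has load $\sum_{u\in T_v}R_u$. The minimum is $c_{opt}$.

An algorithm knows the positions, and a *query* returns $f(A)$ for a set $A$ of its choice. It has ratio $\alpha$ if $\mathbb E\,c_T\le\alpha\,c_{opt}$ on every instance. Lower bounds are asserted for infinitely many $N$. In running times we ignore the precision of real numbers.

*Lemma 1 (Rates):* Fix a tree and a set $A\subseteq V$.

(a) $f(A)$ is at most the sum of $R_u$ over the nodes $u$ whose path to $S$ meets $A$. In particular, the link above $v$ has load at least $f(T_v)$.

(b) If $A$ lies on one path to $S$, then $\sum_{u\in A}R_u\le f(A)$.

*Proof:* For (a), expand $f(\bigcup_{v\in A}T_v)$ by the chain rule, listing descendants first. Each $u$ is preceded by all its proper descendants, so its term is at most $R_u$. For (b), expand $f(A)$ in the same order. Now $u$ is preceded only by descendants, so its term is at least $R_u$. ∎

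The following geometric facts are standard; see [1] for (b) and [12] for the method in (c). Throughout, $\mu=\max\{\nu,2\}$.

*Lemma 2 (Paths):*

(a) A walk with at most $h$ links and weight $W$ has Euclidean length at most $h^{1-1/\nu}W^{1/\nu}$. Hence the link joining its ends has weight at most $h^{\nu-1}W$.

(b) The nodes of a tree of weight $W$ can be ordered into a path of weight $O(W)$ with any prescribed end.

(c) At most $g$ nodes in a square of side $s$ can be ordered into a path of weight $O(s^\nu g^{1-\nu/\mu})$.

(d) By deleting links, a path of weight $W$ can be cut into at most $1+W/\Delta$ paths of weight at most $\Delta$.

*Proof:* Part (a) is Hölder's inequality, and (d) follows by cutting greedily.

For (b), traverse the tree depth first from the prescribed end. List nodes at even hop distance on entry and the others on exit. Consecutive listed nodes are at most three steps apart in the traversal, so (a) gives weight at most $2\cdot3^{\nu-1}W$.

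For (c), order the nodes along a Hilbert curve $\gamma:[0,1]\to[0,s]^2$. Since $|\gamma(t)-\gamma(t')|^2=O(s^2|t-t'|)$, the squared link lengths sum to $O(s^2)$. This gives the claim directly for $\nu\ge2$, and by Hölder's inequality for $\nu<2$. ∎

We also use the following Chernoff bound. If $\xi$ is a sum of independent indicators and $x\ge6\,\mathbb E\xi$, then

$$\Pr[\xi\ge x]\le2^{-x}.\tag{2}$$

## III. COMPLEXITY ANALYSIS

### A. A Grid With Hidden Groups

Take positive integers $k\ge2$, $m$, $\ell$ and $M$. A sequence $\sigma=(\sigma_1,\dots,\sigma_k)$ of permutations of $[m]$ partitions $[k]\times[m]$ into *groups* $G_i=\{(t,\sigma_t(i)):t\in[k]\}$. For $Z\subseteq[k]\times[m]$, put

$$\eta_\sigma(Z)=\min\Big\{M,\ \sum_{i=1}^m\min\{\ell,|Z\cap G_i|\}\Big\},\qquad \eta_0(Z)=\min\{M,|Z|\}.$$

Let $Z'$ denote the first $\min\{M,|Z|\}$ elements of $Z$ in a fixed order.

*Lemma 3 (Sources):* In a suitable common unit, each of $\eta_\sigma$ and $\eta_0$ is the entropy function of variables $Y_{t,a}$. If $|Z'\cap G_i|\le\ell$ for all $i$, then $\eta_\sigma(Z)=\eta_0(Z)$.

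*Proof:* Take a finite field $\mathbb F$ with more than $M2^{km}$ elements. Give the members of $G_i$ distinct Vandermonde vectors in the $i$th summand of $(\mathbb F^\ell)^m$. The set $Z$ then has rank $\sum_i\min\{\ell,|Z\cap G_i|\}$.

Apply an $M\times\ell m$ matrix to these vectors. The image of $Z$ has rank $\eta_\sigma(Z)$ provided a certain minor does not vanish. That minor is a nonzero polynomial of degree at most $M$ in the matrix entries. The product of these minors has degree below $|\mathbb F|$, so one matrix works for all $Z$.

Let $Y_{t,a}$ be the inner product of the image of $(t,a)$ with one uniform vector in $\mathbb F^M$. Entropy then equals rank, in units of $\log|\mathbb F|$. The case $\ell=k$ gives $\eta_0$.

Under the last hypothesis, $\eta_0(Z)\ge\eta_\sigma(Z)\ge\eta_\sigma(Z')=|Z'|=\eta_0(Z)$. ∎

Let $\Gamma(k,m)$ be the grid $\{1,\dots,km\}\times\{1,\dots,3m\}$ with the sink at the origin, so that $N=3km^2$. Divide it into $k$ blocks of $m$ consecutive columns. The $m$ nodes in row $3a$ of block $t$ form *segment* $(t,a)$, and they all observe $Y_{t,a}$. All remaining nodes observe one further independent variable of unit entropy. Every node thus has unit entropy.

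*Lemma 4 (Gap):* On $\Gamma(k,m)$, the source $\eta_\sigma$ has $c_{opt}=O(\ell N)$ for every $\sigma$. Under $\eta_0$, every tree costs $\Omega(N\min\{k,M\})$.

*Proof:* For $i\in[m]$, let $U_i$ consist of

- all of row $3i-1$;
- the nodes in rows $1,4,\dots,3m-2$ of the $i$th column of every block;
- the segments in $G_i$.

These sets partition the grid. Each has $3km$ nodes and is connected by links of length at most 3. By Lemma 2(b), $U_i$ forms a path of weight $O(km)$ ending at $(1,3i-1)$. Join this end to $(1,3i-4)$, or to the sink if $i=1$. All depths are $O(km)$, and $f(U_i)\le\ell+1$ under $\eta_\sigma$. Lemma 1(b) bounds the cost by $O(m\cdot\ell\cdot km)$.

Now take any tree under $\eta_0$, and consider the $\Omega(km)$ segments in the last $\lfloor k/2\rfloor$ blocks. Every link has length at least 1, so its weight is at least its length. The nodes of these segments therefore have depth at least $km/2$. Each segment is of one of two kinds.

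- Some node $v$ of the segment has $T_v$ meeting at most $M$ segments. Choose such a $v$ with $T_v$ minimal. It has no proper descendant in its own segment, so $R_v=1$ and its term in (1) is at least $km/2$.
- Every node $v$ of the segment has $T_v$ meeting more than $M$ segments. By Lemma 1(a), the $m$ links above these nodes each have load at least $M$.

At least half of the segments are of the same kind, so $c_T=\Omega(km\cdot m\min\{k,M\})$. ∎

### B. Query Complexity

*Theorem 1 (Query Lower Bound):* Let $\nu\ge1$, and let $m,\lambda$ be positive integers with $N=3\lambda m^3\le2^\lambda$. On $\Gamma(\lambda m,m)$, every randomized algorithm making at most $2^\lambda$ queries has ratio $\Omega((N/\lambda)^{1/3})$. In particular, polynomially many queries give ratio $\Omega((N/\log N)^{1/3})$.

*Proof:* Set $k=M=\lambda m$ and $\ell=6\lambda$. Choose the $\sigma_t$ independently and uniformly. For fixed $Z$ and $i$, the number $|Z'\cap G_i|$ is a sum of independent indicators with mean at most $M/m=\lambda$. By (2) and Lemma 3,

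$$\Pr[\eta_\sigma(Z)\ne\eta_0(Z)]\le m2^{-6\lambda}.$$

Fix the algorithm's random choices and run it against $\eta_0$, obtaining a tree $T$. Consider its queries together with the $2N$ sets $T_v$ and $T_v\setminus\{v\}$. These are at most $3\cdot2^\lambda$ sets, none depending on $\sigma$. With probability at least $1-3m2^{-5\lambda}\ge1/2$, the two sources agree on all of them.

In that event the algorithm also returns $T$ against $\eta_\sigma$, and $T$ has the same cost under both sources. By Lemma 4, its expected cost is $\Omega(\lambda mN)$ for some $\sigma$, while $c_{opt}=O(\lambda N)$. The ratio is $\Omega(m)$. For the last statement, take $\lambda=\lceil C\log m\rceil$ with $C$ a large constant. ∎

Recoding at relays would remove this obstacle. Route each row of a block to the block's first column, then down that column and along the bottom row. With joint compression, the three kinds of links carry at most $1$, $m+1$ and $M+1$ units. This fixed tree would cost $O(\lambda N)$ for every $\sigma$.

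### C. Hardness of Approximation

A polynomial gap remains when the algorithm can inspect the program that computes $f$.

*Theorem 2 (Hardness):* Let $\nu\ge1$ and $\varepsilon>0$. Suppose the input includes a Boolean circuit promised to compute the entropy function of a source, in some unit. Unless NP = RP, no polynomial time algorithm has ratio $N^{1/4-\varepsilon}$, even on the grids $\Gamma(k,m)$ with equal node entropies.

*Proof:* See Appendix A.

### D. Larger Path Loss Exponents

For $\nu>2$, an isolated node can play the role of a whole segment, and the exponent rises above $1/3$.

*Proposition 1:* For $\nu>2$, every randomized algorithm making polynomially many queries has ratio $\Omega\big((N/\log N)^{(2\nu-2)/(5\nu-4)}\big)$.

*Proof:* See Appendix B.

## IV. APPROXIMATION ALGORITHM

We first reduce the problem to covering the nodes by cheap paths of small total entropy, and then construct such a cover.

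### A. Path Covers

Let $\delta(v)$ be the weight of a shortest path from $v$ to $S$. Define *level* $j$ and its neighborhood by

$$V_j=\{v:2^{j-1}<\delta(v)\le2^j\},\qquad W_j=V_{j-1}\cup V_j\cup V_{j+1}.$$

A *path cover* specifies, for each nonempty level, a family $\mathcal P_j$ of node-disjoint paths in $W_j$ that cover $V_j$ and each have weight $O(2^j)$. Its *value* is $\sum_j2^j\sum_{P\in\mathcal P_j}f(P)$.

For $\nu>1$, a path may need nodes of other paths as relays in order to reach the sink cheaply. The next lemma resolves these conflicts.

*Lemma 5 (Assembly):* From a path cover one can compute, in polynomial time and without queries, a tree whose cost is $O(\log^{\nu+1}N)$ times the value of the cover.

*Proof:* See Appendix C.

### B. A Lower Bound on the Optimum

Fix an optimal tree, with rates $R_u$ and depths $d(u)$. For a given $j$, write $\Delta=2^j$, and let *layer* $i$ consist of the nodes with depth in $(i\Delta/8,(i+1)\Delta/8]$. The path from $u$ to $S$ meets a layer in a subpath of weight less than $\Delta/8$. Call this subpath a *$j$-piece* if it meets $V_j$; it then lies in $W_j$. Let $n_j(u)$ be the number of $j$-pieces on the path of $u$, and put $\Lambda_j=\sum_uR_un_j(u)$.

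If $A_1,A_2,\dots$ are subsets of $V_j$ and every $j$-piece meets at most $\alpha$ of them, Lemma 1(a) gives

$$\sum_tf(A_t)\le\alpha\Lambda_j.\tag{3}$$

*Lemma 6 (Lower Bound):* $\sum_j2^j\big(\Lambda_j+f(W_j)\big)=O(c_{opt})$.

*Proof:* Parametrize the path of $u$ by depth in $[0,d(u)]$, and interpolate $\delta$ linearly along it. This gives a 1-Lipschitz function. If layer $i$ contains a $j$-piece, then $i\ge4$, and the function lies in $(2^{j-2},2^{j+1})$ throughout $((i-1)\Delta/8,i\Delta/8]$.

For fixed $j$ these intervals are disjoint, and any point belongs to such an interval for at most three values of $j$. Hence $\sum_j2^jn_j(u)\le24\,d(u)$, and so $\sum_j2^j\Lambda_j\le24\,c_{opt}$. Finally, (3) gives $f(W_j)\le\Lambda_{j-1}+\Lambda_j+\Lambda_{j+1}$. ∎

### C. The Algorithm

We use the following result [8], [13]. Given a rooted graph with nonnegative edge costs and an oracle for a monotone submodular function $F$ with $F(\emptyset)=0$, one can find in polynomial time a tree containing the root that minimizes, within a constant factor, its cost plus $F$ of the omitted vertices.

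Put $\theta=\frac{\mu-1}{2\mu-1}$ and $g=\lceil N^{1-\theta}\rceil$. Then $N/g\le N^\theta$ and $g^{1-1/\mu}=O(N^\theta)$.

**Algorithm 1** *Prize-collecting cover:*

**For each** nonempty level $j$, with $\Delta=2^j$:

1. Partition the plane into square cells $C$ of side $s=\Delta^{1/\nu}g^{1/\mu-1/\nu}$. Let $F(A)=\sum_Cf(A\cap V_j\cap C)$.
2. Join an auxiliary root $z$ to every node of $W_j$ by a link of weight $\Delta$. Among trees $K$ in $W_j\cup\{z\}$ containing $z$, approximately minimize
$$\Phi(K)=f(W_j)\,w(K)/\Delta+F(W_j\setminus K).$$
3. Turn each component of $K-z$ into a path, and cut it into paths of weight at most $\Delta$, using Lemma 2(b) and (d).
4. In each cell, split the nodes of $V_j\setminus K$ into sets of size $g$ and at most one smaller set. Turn each set into a path of weight $O(\Delta)$, using Lemma 2(c).

**Output** the tree that Lemma 5 builds from these paths.

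*Theorem 3 (Approximation):* Algorithm 1 runs in polynomial time and has ratio $O(N^\theta\log^{\nu+1}N)$. Here $\theta=1/3$ for $1\le\nu\le2$, and $\theta=\frac{\nu-1}{2\nu-1}$ for $\nu>2$.

*Proof:* There are at most $N$ nonempty levels, and each step takes polynomial time. Fix $j$. The forest $K-z$ has at most $w(K)/\Delta$ components. Step 3 therefore produces $O(w(K)/\Delta)$ paths, each of entropy at most $f(W_j)$. Step 4 produces at most $N/g$ sets of size $g$, and its smaller sets have total entropy at most $F(W_j\setminus K)$. Thus

$$\sum_{P\in\mathcal P_j}f(P)\le O(\Phi(K))+(N/g)f(W_j).\tag{4}$$

It remains to exhibit a tree $K^*$ with small $\Phi$. In the optimal tree, call $v\in V_j$ *heavy* if its subtree has more than $g$ nodes in the layer of $v$. Consider the heavy nodes that have no heavy proper descendant in their own layer. Their subtrees, restricted to their layers, are disjoint, so there are at most $N/g$ of them.

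From each of these nodes, follow the optimal tree toward the sink while it stays in the layer. The resulting paths lie in $W_j$, have weight less than $\Delta/8$, and cover all heavy nodes. Join each to $z$, and let $K^*$ be a spanning tree of the union. Then $w(K^*)\le2\Delta N/g$.

No node of $V_j\setminus K^*$ is heavy. On any $j$-piece, such nodes are therefore among the first $g$, counting from the deep end. By Lemma 2(a), this initial portion has Euclidean length at most

$$g^{1-1/\nu}\Delta^{1/\nu}=s\,g^{1-1/\mu},$$

so it meets $O(N^\theta)$ cells. By (3), $F(W_j\setminus K^*)=O(N^\theta\Lambda_j)$.

Since $\Phi(K)=O(\Phi(K^*))$, the right side of (4) is $O(N^\theta)(\Lambda_j+f(W_j))$. By Lemma 6 the cover has value $O(N^\theta c_{opt})$, and Lemma 5 completes the proof. ∎

## V. TREES CHOSEN WITHOUT KNOWLEDGE OF THE CORRELATION

One attraction of explicit communication is that the correlation can be learned after the routes are fixed. We call an algorithm *oblivious* if it makes no queries. The tree constructions of [3], with their parameters fixed, are of this kind.

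*Theorem 4 (Oblivious Trees):* Let $\nu\ge1$ and $\beta=\min\{\nu/(\nu+2),1/2\}$. There is a deterministic polynomial time oblivious algorithm with ratio $O(N^\beta\log^{\nu+1}N)$. Every randomized oblivious algorithm has ratio $\Omega(N^\beta/\log^{3/2}N)$.

*Proof:* For the upper bound, it suffices by Lemma 5 to construct a cover of value $O(N^\beta c_{opt})$ without queries.

If $\nu\le2$, run Algorithm 1 with $g=\lceil N^{1-\beta}\rceil$ and $K=\{z\}$. A piece has at most $N$ links, so by Lemma 2(a) it meets $O(N^{1-1/\nu}g^{1/\nu-1/2})=O(N^\beta)$ cells. Now apply (3), (4) and Lemma 6.

If $\nu>2$, form for each level $j$ the components of $V$ under links of weight at most $\Delta/\sqrt N$. Their spanning trees have total weight at most $\Delta\sqrt N$. Turn each component into a path, cut it into paths of weight at most $\Delta/4$, and keep those that meet $V_j$. The kept paths lie in $W_j$.

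Components that were cut yield $O(\sqrt N)$ paths in total, contributing entropy $O(\sqrt N)f(W_j)$. For $|i-j|\le1$, an $i$-piece has $O(\sqrt N)$ links heavier than $\Delta/\sqrt N$, so it meets $O(\sqrt N)$ components. By subadditivity and (3), the uncut kept paths have total entropy $O(\sqrt N)(\Lambda_{j-1}+\Lambda_j+\Lambda_{j+1})$. Lemma 6 gives the required value.

For the lower bound, put $n=4^h$ *terminals* at the centers of the unit squares of $[0,2^h]^2$. For $0\le i\le h$, put relays at spacing $2^{-i}$ around the boundary of every dyadic square of side $2^i$. Each boundary is a cycle of weight $4\cdot2^{i(2-\nu)}$, and $N=n(4h+5)$.

Let $\bar\nu=\min\{\nu,2\}$ and $g=n^{1-\beta}$, so that $ng^{-\bar\nu/2}=g$. Place the sink at $(-g^{1/\nu},0)$, which makes every depth at least $g$. Make each terminal *active* independently with probability $1/g$. Active terminals observe one common fair bit, and all other nodes observe a constant.

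Take the active terminals and the boundaries of all dyadic squares containing one. Each square shares a corner with its parent, so these boundaries are connected and reach the origin. The expected weight of the boundaries of side $2^i$ is at most

$$4\min\{n/g,\ n/4^i\}\,2^{i(2-\bar\nu)}\le4ng^{-\bar\nu/2}=4g.$$

Attaching the active terminals adds at most $n/g\le g$ in expectation. Turn this structure into one path ending at the origin, and join that end and all unused nodes directly to the sink. Lemma 1(b) gives $\mathbb E\,c_{opt}=O(g\log n)$.

Now fix any tree $T$ and a terminal $v$.

- If $T_v$ has at most $g$ terminals, then with probability at least $1/(eg)$ the node $v$ is its only active terminal. Its term in (1) is then at least $g$.
- Otherwise $T_v$ contains an active terminal with probability at least $1-1/e$. The link above $v$, whose weight is at least $2^{-\nu}$, then carries at least one bit.

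At least half of the terminals fall in the same case, so $\mathbb E\,c_T=\Omega(n)$. An oblivious algorithm chooses $T$ independently of the active set. Its ratio is therefore $\Omega(n^\beta/\log n)=\Omega(N^\beta/\log^{3/2}N)$. ∎

## VI. CONCLUSIONS

No constant-factor guarantee extends to the general formulation of [3] with polynomially many entropy queries, even on a grid. In the plane with $1\le\nu\le2$, the attainable ratio is $N^{1/3}$ up to logarithmic factors. For oblivious trees we determined the exponent for every $\nu\ge1$.

Two gaps remain. Our query bounds do not match for $\nu>2$. For circuit inputs and $\nu\le2$, the hardness exponent is $1/4$ while the algorithm achieves $1/3$. Our results also leave open whether Gaussian fields with spatially decaying covariance admit much better ratios.

## APPENDIX A
## PROOF OF THEOREM 2

By [15], NP = RP if a randomized polynomial time algorithm distinguishes formulas with exactly one satisfying assignment from unsatisfiable ones. Following the idea of [4], we let the assignment determine the groups, so that any set on which $\eta_\sigma$ and $\eta_0$ differ reveals it.

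Let $\varphi$ have $n$ variables, with $n$ large. Fix a large integer $s$ and choose a prime $q\in[n^{s/3}/4,\,n^{s/3}/2]$.

*Outer code.* We use the code of [11], decoded as in [7]. View an assignment as the coefficient vector of a polynomial $p\in\mathbb F_q[x]$ of degree below $n$. Fix an irreducible $E$ of degree $n$, and set

$$p_j=p^{\,n^j}\bmod E,\qquad c_p(x)=(p_0(x),\dots,p_{s-1}(x))\in\mathbb F_q^s.$$

Given $L\subseteq\mathbb F_q^s$ with $|L|<n^s$, we can compute in polynomial time a list containing every $p$ such that $c_p(x)\in L$ for at least $sn^2$ values of $x$.

To do so, find by linear algebra a nonzero polynomial $Q$ that vanishes on $L$ and has degree below $n$ in each of its $s$ variables. For such a $p$, the polynomial $Q(p_0(x),\dots,p_{s-1}(x))$ has degree below $sn^2$, so it is zero. Thus $p$ is a root of the nonzero polynomial $Q(z,z^n,\dots,z^{n^{s-1}})$ over the field $\mathbb F_q[x]/(E)$. Berlekamp's algorithm finds the roots in time polynomial in $q$ and $n^s$.

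*Inner code.* Choose a uniformly random table $\tau:\mathbb F_q^s\times\mathbb F_q\to\mathbb F_q$, which has polynomial size. Call $c\in\mathbb F_q^s$ *close* to $J\subseteq\mathbb F_q^2$ if $(y,\tau(c,y))\in J$ for at least $6|J|/q+s\log_2q$ values of $y$.

For fixed $J$, (2) shows that each $c$ is close with probability at most $q^{-s}$, and these events are independent. By (2) again, at least $2q^2$ symbols are close with probability at most $2^{-2q^2}$. Hence, with probability at least $1-2^{-q^2}$, every $J$ has fewer than $2q^2$ close symbols. Assume that this holds.

*Groups.* Put $m=q$ and $k=M=q^2$. Index the blocks by pairs $(x,y)\in\mathbb F_q^2$ and identify $[m]$ with $\mathbb F_q$. An assignment $p$ defines permutations

$$\sigma^p_{(x,y)}(i)=i+\tau(c_p(x),y),$$

with groups $G_i^p$. Set $\ell=\lceil q(sn^2+6+s\log_2q)\rceil=O(q^{1+6/s})$.

Given $Z$ and $i$, let $J_x=\{(y,a-i):((x,y),a)\in Z'\}$. Let $L$ be the set of symbols close to some $J_x$. Then $|L|\le2q^3<n^s$, so we can run the outer decoder on $L$.

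Suppose $p$ is not listed. Fewer than $sn^2$ values of $x$ have $c_p(x)\in L$, and each contributes at most $q$ elements to $Z'\cap G_i^p$. Every other $x$ contributes at most $6|J_x|/q+s\log_2q$. Since $\sum_x|J_x|\le q^2$, we get $|Z'\cap G_i^p|\le\ell$.

*Circuit.* On input $A$, the circuit finds the set $Z$ of segments meeting $A$ and runs this decoder for every $i$. If some listed assignment $p$ satisfies $\varphi$, it evaluates $\eta_{\sigma^p}(Z)$. Otherwise it evaluates $\eta_0(Z)$. It adds 1 if $A$ contains a node outside the segments.

If $\varphi$ is unsatisfiable, the circuit describes the source $\eta_0$. If $p$ is the only satisfying assignment, it describes $\eta_{\sigma^p}$, because Lemma 3 gives $\eta_{\sigma^p}(Z)=\eta_0(Z)$ whenever $p$ is not listed.

By Lemma 4, the optimum is $\Omega(q^2N)$ in the first case and $O(\ell N)$ in the second. As $N=3q^4$, the gap is $\Omega(N^{1/4-3/(2s)})$. For $s>3/(2\varepsilon)$, the cost of an $N^{1/4-\varepsilon}$-approximate tree, evaluated with the circuit, distinguishes the cases. ∎

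## APPENDIX B
## PROOF OF PROPOSITION 1

For a large integer $q$, put $b=\lceil q^{\nu-1}\rceil$, $m=b^2$, $k=M=\lambda m$ and $\ell=6\lambda$. Divide $[0,kbq]\times[0,bq]$ into $k$ blocks, each a $b\times b$ array of squares of side $q$. Put a terminal at the center of each square. The terminals of block $t$ observe $Y_{t,1},\dots,Y_{t,m}$.

A *track* is a line of relays at unit spacing with constant data. Place $b$ coincident tracks along the bottom of each full row of squares, and $b$ along the left side of each column. Put the sink at $(-qk^{1/\nu},0)$. Since $bq=\Theta(q^\nu)$,

$$N=\Theta(kmbq)=\Theta\big(\lambda\,m^{(5\nu-4)/(2\nu-2)}\big).$$

Under $\eta_\sigma$, let $U_i$ consist of one horizontal track, the terminals of $G_i$, and one vertical track from the column of each such terminal. There are $m$ horizontal tracks, and each column has $b$ terminals and $b$ tracks. The sets $U_i$ can therefore be chosen to partition the nodes.

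Each $U_i$ has a spanning tree of weight $O(k(bq+q^\nu))=O(kq^\nu)$. Turn it into a path ending at the left end of its horizontal track. Chain these ends down to the origin, and join the last to the sink. All depths are $O(kq^\nu)$, so $c_{opt}=O(m\ell kq^\nu)$ by Lemma 1(b).

In any tree, every depth is at least $kq^\nu$, and the link above a terminal has weight at least $(q/2)^\nu$. Under $\eta_0$, each terminal $v$ has either $R_v=1$ or $f(T_v)=M$. Every tree therefore costs $\Omega(km\cdot kq^\nu)$.

The gap is $\Omega(k/\ell)=\Omega(m)$. The argument of Theorem 1, with $\lambda=\lceil C\log m\rceil$ for a large constant $C$, gives the result. ∎

## APPENDIX C
## PROOF OF LEMMA 5

*Step 1: Routes toward the sink.* We adapt the elimination idea of [2]. Fix a shortest path tree (SPT) and a level $j$, and discard the paths of $\mathcal P_j$ that miss $V_j$. For each remaining $P$, start a *lane* at one node of $P\cap V_j$. A lane grows along the SPT toward $S$ and stays in $V_j$, so its weight is at most $2^j$. Initially all lanes are active. We maintain the condition that no path of $\mathcal P_j$ meets two active lanes.

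In each round, extend the active lanes in turn as far as possible. A lane is then *complete* if its next SPT node is the sink or lies in a lower level. Otherwise it is *blocked*: its next node lies on a path of $\mathcal P_j$ that meets another active lane, its *blocker*.

Retire all complete lanes. On the blocked lanes, the graph joining each lane to its blocker has at most one cycle per component, so it is 3-colorable. Retire a largest color class as well. Retired lanes never change and no longer block others.

At least a third of the active lanes retire in each round, so there are $O(\log N)$ rounds. A path of $\mathcal P_j$ meets at most one lane retired in each round. By subadditivity,

$$\sum_{\text{lanes }L\text{ of level }j}f(L)=O(\log N)\sum_{P\in\mathcal P_j}f(P).\tag{5}$$

Call the lanes and the paths of $\mathcal P_j$ the *strands* of level $j$. Over all levels, each node lies on at least one strand and on at most $\kappa$, for an integer $\kappa=\Theta(\log N)$.

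When a blocked lane retires, its blocker is either complete or retires in a later round. Starting from any node of $V_j$, go along its path in $\mathcal P_j$ to the lane started there, and then follow successive blockers. This reaches a lower level or the sink in $O(\log N)$ *moves*. Each move runs along a strand of level $j$, or along one SPT link of weight at most $2^j$.

*Step 2: Making the strands disjoint.* Cut each strand into runs of $\kappa$ consecutive nodes and a shorter remainder. Each node lies in at most $\kappa$ runs, so by Hall's theorem the runs have distinct representatives. Give each representative to the strand of its run, and give every other node to any strand containing it. The nodes given to a strand form its *part*. The nonempty parts partition $V$.

Any $2\kappa-1$ consecutive nodes of a strand include a node of its part. For a strand of level $j$, Lemma 2(a) has two consequences.

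- Its part, in the inherited order, is a path of weight $O(\kappa^{\nu-1}2^j)$.
- Every node of the strand belongs to the part or has a link of weight $O(\kappa^{\nu-1}2^j)$ to it. If the part is empty, the strand has fewer than $\kappa$ nodes, and any two are instead joined by such a link.

*Step 3: The tree.* Contract every part. Give a link between parts a length equal to its weight plus the weights of the two parts, treating $S$ as a part of weight zero.

A node on a strand of level $j$ belongs to the part of a strand of level at most $j+2$. Each move at level $j$ can therefore be replaced by at most two contracted links of length $O(\kappa^{\nu-1}2^j)$. Summing over decreasing levels, a part that meets $V_j$ is at distance $O(\kappa^\nu2^j)$ from $S$.

Compute an SPT of the contracted graph. By Lemma 2(b), reorder each part into a path ending at its outgoing link, losing a constant factor in weight. This gives a spanning tree of $V\cup\{S\}$. In it, the part of a strand $P$ of level $j$ lies on one path to $S$, at depth $O(\kappa^\nu2^j)$. By Lemma 1(b), this part contributes $O(\kappa^\nu2^j)f(P)$ to (1). Summing over all strands and using (5) proves the lemma. ∎
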